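\documentclass[english]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\dd}{\mathrm{d}}

\title{The Exact Adaptivity Gap of Guidance in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Jiao showed that diffusion guidance lowers the expected reciprocal of the classifier probability for general data distributions. We ask how much of the achievable reduction a constant guidance scale obtains. Call the logarithm of the reduction factor the \emph{gain}. We prove that, for every data distribution, the constant scale $w$ obtains at least a fraction $2/(2+w)$ of the gain of every adaptive schedule with weights between $0$ and $2w(1+w)/(2+w)$. The schedule may be matrix-valued, depend on the whole past trajectory, and be optimized for the data. The fraction is sharp, even against schedules that only postpone the start of guidance, and we find the sharp fraction for every other bound on the weights. Finally, no bounded adaptive rule that responds continuously to the scores seen so far can guarantee a larger fraction. In this sense, each constant scale is a minimax optimal guidance rule.
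\end{abstract}

\section{Introduction}

A diffusion model generates data by reversing a noising process with the help of score functions \citep{ho2020,song2021}. To generate from a prescribed class $c$, one usually adds to the conditional score a multiple $w$ of the gradient of the log classifier probability \citep{dhariwal2021,ho2021}. This is called guidance, and in its original form the scale $w$ is a constant.

Many methods now replace that constant by something adaptive. The weight may be restricted to an interval of noise levels \citep{kynkaanniemi2024}, set by feedback from the current sample \citep{koulischer2025}, or varied across image regions and directions \citep{shen2024,sadat2025}. It may also be optimized for the data at hand \citep{azangulov2025,chen2026,pokle2026}.

\subsection{Motivation}

\citet{li2025} identified a quantity that guidance improves for general data, namely the expected reciprocal of the classifier probability of the output. Their theorem compares guidance with no guidance. It does not say whether guidance uses its strength well. The guidance direction is greedy: it is the best infinitesimal push provided that no guidance is applied afterwards. An early push can therefore lead the sampler to a region where later guidance has nothing to work with, and a schedule that knew the data could avoid that region. This raises the following question.
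\begin{quote}
\emph{By how much can the best adaptive schedule outperform a constant scale, and can any general-purpose rule narrow the gap?}
\end{quote}

\subsection{Our Contributions}

We answer both parts exactly for the metric of \citet{li2025}. Let $G$ be the logarithm of the factor by which a schedule reduces the expected reciprocal, and put $w^+=2w(1+w)/(2+w)$, which exceeds $w$.
\begin{itemize}
\item For every data distribution and every adaptive schedule $A$ with weights in $[0,w^+]$,
\[
G(A)\le\Big(1+\frac w2\Big)G(w).
\]
For weights in an arbitrary range $[0,W]$, the factor becomes an explicit number $C(w,W)$ (Theorem~\ref{thm:upper}). It does not depend on the dimension, the class prior or the regularity of the data.
\item The factor $C(w,W)$ is sharp for all $w,W>0$. It is approached by schedules that switch guidance on at a fixed time (Theorem~\ref{thm:sharp}).
\item Every bounded rule that is stable under small perturbations of the data also loses a factor of at least $1+w/2$, in the worst case, against schedules with weights in $[0,w^+]$ (Theorem~\ref{thm:minimax}). Feedback, randomization, projections and larger weights do not improve on the guarantee of the constant scale.
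\end{itemize}

\paragraph{Comparison with prior works.}
\citet{wu2024} and \citet{chidambaram2024} analyze guidance for specific mixtures. For general data, \citet{li2025} prove that $G(w)\ge0$, and \citet{jiao2025} extend their argument to rewards. The closest work is \citet{azangulov2025}. They prove $G\ge0$ for nonnegative adaptive scalar weights, and they characterize the optimal schedule for a regularized log-probability objective by a Hamilton--Jacobi--Bellman equation. They do not bound its advantage over a constant scale. \citet{xu2026} compute the likelihood ratio between two constant scales. For data densities whose upper and lower bounds have ratio $\kappa$, their estimate gives $G(w')\le G(w)+2(w-w')\log\kappa$ when $0\le w'\le w$. That comparison is additive and depends on the data. \citet{jiang2026} give a path-integral formula for the deterministic sampler with a time-dependent scale. We know of no earlier distribution-free approximation ratio for guidance, and of no lower bound on such a ratio for adaptive rules.

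Several of our tools are borrowed. Lemma~\ref{lem:basic} adapts the martingale of \citet{li2025}, together with its exponential form and the energy bound of \citet{azangulov2025}. Combining a change of measure with H\"older's inequality is a standard route to Harnack inequalities \citep{arnaudon2006} and to comparisons of risk-sensitive costs \citep{atar2015}. The counting in Section~\ref{sec:minimax} follows the method of types \citep{csiszar2011}.

\paragraph{Organization.}
Section~\ref{sec:background} defines schedules, gains and rules. Section~\ref{sec:main} states the three theorems and derives the upper bound from one identity. Section~\ref{sec:analysis} proves that identity and the lower bounds, and Section~\ref{sec:discussion} discusses limitations. The appendices treat discrete time and prove two background lemmas.

\section{Background}\label{sec:background}

\subsection{Diffusion models}

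Fix a class $c$ with prior probability $\pi\in(0,1)$. Let $\nu$ be the law of a data point $X_0\in\mathbb R^d$ and let $\mu$ be its law given $c$. Then $\pi\mu\le\nu$. Conversely, every triple $(\mu,\nu,\pi)$ with this property comes from a two-class model, and we call such a triple a \emph{data distribution}.

We use the time convention of \citet{li2025}. The forward process has drift $-X_t/(2(1-t))$ and diffusion coefficient $(1-t)^{-1/2}$, so that
\[
X_{1-t}\mid X_0\sim\mathcal N\big(\sqrt t\,X_0,(1-t)I\big).
\]
For $t<1$, let $\nu_t$ and $\mu_t$ be the unconditional and conditional densities of $X_{1-t}$. The classifier probabilities are
\[
h_t(y):=p_{c\mid X_{1-t}}(c\mid y)=\frac{\pi\mu_t(y)}{\nu_t(y)}\quad(t<1),
\qquad h_1:=\pi\frac{\dd\mu}{\dd\nu}.
\]
Fix any starting time $\delta\in(0,1)$. Let $\PP$ be the law of $(Y_t)_{\delta\le t\le1}:=(X_{1-t})_{\delta\le t\le1}$ given $c$, with expectation $\E$. By the standard time reversal \citep[see][Lemma~1]{li2025}, there is a $\PP$-Brownian motion $B$ with
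\[
\dd Y_t=\Big(\frac12Y_t+\nabla\log\mu_t(Y_t)\Big)\frac{\dd t}t+\frac{\dd B_t}{\sqrt t},\qquad Y_\delta\sim\mu_\delta .
\]

\subsection{Guidance}

A \emph{schedule with budget $W$} is a progressively measurable process $A$ of symmetric matrices with $0\preceq A_t\preceq WI$. It may use an independent random seed, and it may depend on the data distribution in any way. We write $\mathcal A_W$ for the set of these schedules. The guided sampler is
\begin{equation}\label{eq:guided}
\dd Y_t=\Big(\frac12Y_t+\nabla\log\mu_t(Y_t)+A_t\nabla\log h_t(Y_t)\Big)\frac{\dd t}t+\frac{\dd B^A_t}{\sqrt t},\qquad Y_\delta\sim\mu_\delta ,
\end{equation}
where $B^A$ is a Brownian motion. Since $\nabla\log h_t=\nabla\log\mu_t-\nabla\log\nu_t$, the choice $A_t=wI$ is classifier-free guidance at scale $w$. We denote this schedule by $w$. Diagonal matrices give pixelwise weights, and multiples of orthogonal projections give projected guidance.

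Define
\[
R_t:=\frac{\pi}{h_t(Y_t)},\qquad g_t:=\frac{\nabla\log h_t(Y_t)}{\sqrt t},\qquad
\mathcal E_t(u):=\exp\Big(\int_\delta^t\langle u_s,\dd B_s\rangle-\frac12\int_\delta^t\|u_s\|^2\dd s\Big).
\]
The next lemma, proved in Appendix~\ref{app:basic}, makes sense of \eqref{eq:guided} up to $t=1$ with no regularity assumption.

\begin{lemma}\label{lem:basic}
Under $\PP$ we have $\E R_\delta=1$, $\int_\delta^1\|g_t\|^2\dd t<\infty$ almost surely, and $R_t=R_\delta\mathcal E_t(-g)$ for $\delta\le t\le1$. For $A\in\mathcal A_W$, the variable $L^A:=\mathcal E_1(Ag)$ has mean one. Under $\PP^A:=L^A\PP$, the process $Y$ solves \eqref{eq:guided} with $\dd B^A_t=\dd B_t-A_tg_t\dd t$, and
\begin{equation}\label{eq:energy}
\E^A\int_\delta^1\|g_t\|^2\dd t\le2\log\frac1\pi,\qquad \KL(\PP^A\,\|\,\PP)\le W^2\log\frac1\pi .
\end{equation}
\end{lemma}

The \emph{gain} of a schedule is
\[
G(A):=-\log\E^A[R_1]=\log\frac{1/\pi}{\E^A\big[p_{c\mid X_0}(c\mid Y_1)^{-1}\big]} .
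\]
If $h_1>0$ $\nu$-almost everywhere, then $1/\pi$ is exactly the expected reciprocal without guidance, so $G(0)=0$. This holds in all our examples, but the upper bound does not need it. Under $\PP^A$ the positive process $R$ has drift $-R_t\,g_t^\top A_tg_t\le0$. Hence $G(A)\ge0$, which is the known improvement guarantee.

\subsection{Guidance rules}

A schedule belongs to one data distribution, whereas a method must prescribe a schedule for all of them. Without some restriction, a method could simply return a nearly optimal schedule each time. We require that, at positive noise levels, it does not react strongly to arbitrarily fine details of the data.

Write $(\mu^k,\nu^k,\pi)\to(\mu,\nu,\pi)$ if all these measures are supported in a common ball, and $\mu^k\to\mu$ and $\nu^k\to\nu$ weakly.

\begin{definition}
A \emph{rule} assigns a schedule in $\mathcal A_{\overline W}$ to every boundedly supported data distribution, in every dimension, where $\overline W<\infty$ depends only on the rule. The rule is \emph{stable} if, for each $t<1$, convergence of the data distributions implies weak convergence of the guided law of $Y_t$.
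\end{definition}

\begin{lemma}\label{lem:stable}
Suppose that for each $t<1$, each past trajectory and each seed, the matrix $A_t$ chosen by a rule depends continuously on the data distribution. Then the rule is stable. This applies whenever $A_t$ depends on the data only through the functions $h_s,\nabla\log\mu_s,\nabla\log\nu_s$ on $[\delta,t]\times\mathbb R^d$, continuously with respect to locally uniform convergence.
\end{lemma}

The proof is in Appendix~\ref{app:basic}. Stable rules thus include all fixed bounded time schedules, even discontinuous ones. They also include all bounded continuous feedback from present and past scores and classifier probabilities.

\section{Main results}\label{sec:main}

All constants in this paper come from the parabolas
\begin{equation}\label{eq:q}
q_a(v):=v+\frac12+\frac{(v-a)^2}2=a+\frac{(v+1-a)^2}2,\qquad a\ge0,\ v\in\mathbb R .
\end{equation}
For $w,W>0$, set
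\[
\Lambda(w,a):=\sup_{v\in\mathbb R}\frac{q_a(v)}{q_w(v)},\qquad C(w,W):=\max\{\Lambda(w,0),\Lambda(w,W)\}.
\]
Section~\ref{sec:identity} evaluates these quantities. With $b=w+a+(w-a)^2/2$,
\begin{equation}\label{eq:closed}
\Lambda(w,a)=\frac{b+\sqrt{b^2-4wa}}{2w},
\qquad\text{and}\qquad
C(w,W)=1+\frac w2\iff W\le w^+:=\frac{2w(1+w)}{2+w}.
\end{equation}

\begin{theorem}\label{thm:upper}
For every data distribution, all $w,W>0$ and every $A\in\mathcal A_W$,
\[
G(A)\le C(w,W)\,G(w).
\]
In particular, every schedule with budget $w^+$ satisfies
\begin{equation}\label{eq:main}
\E^w\bigg[\frac{\pi}{p_{c\mid X_0}(c\mid Y_1)}\bigg]\le\bigg(\E^A\bigg[\frac{\pi}{p_{c\mid X_0}(c\mid Y_1)}\bigg]\bigg)^{2/(2+w)}.
\end{equation}
\end{theorem}

For example, if some schedule with weights in $[0,3]$ reduces the expected reciprocal a hundredfold, then the constant scale $w=2$ reduces it at least tenfold. Conversely, the gain at one constant scale bounds the outcome of any search over schedules with a given budget.

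The theorem also controls the additive improvement $\pi^{-1}(1-e^{-G})$ considered by \citet{li2025}. Since $1-r^{1/C}\ge(1-r)/C$ for $r\in[0,1]$ and $C\ge1$, the constant scale obtains at least a fraction $1/C(w,W)$ of the best additive improvement. By Jensen's inequality, \eqref{eq:main} remains true when both expectations are averaged over classes, with a separate schedule for each class.

The proof rests on a pathwise identity, which is verified in Section~\ref{sec:identity}.

\begin{lemma}\label{lem:identity}
Let $C>1$, $w>0$ and $A\in\mathcal A_W$. Then
\begin{equation}\label{eq:D}
D(a):=\min_{v\in\mathbb R}\{Cq_w(v)-q_a(v)\}=Cw-a-\frac{C(w-a)^2}{2(C-1)}.
\end{equation}
Moreover, with $V_t:=(CwI-A_t)/(C-1)$ and with the polynomial $D$ applied to matrices,
\begin{equation}\label{eq:identity}
\frac{(R_1L^w)^{C/(C-1)}}{(R_1L^A)^{1/(C-1)}}
=R_\delta\,\mathcal E_1\big((V-I)g\big)\exp\Big(-\frac1{C-1}\int_\delta^1g_t^\top D(A_t)g_t\,\dd t\Big).
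\end{equation}
\end{lemma}

The idea is as follows. Passing from one schedule to another costs a Girsanov factor, whose size is governed by $\int\|g_t\|^2\dd t$. This integral has no bound that is uniform over data distributions. However, the same integral drives the decay of $R$ under guidance. When $D\ge0$, the decay pays for the change of measure at every instant, and no data-dependent term remains.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $C=C(w,W)>1$. Since $q_a(v)$ is convex in $a$, we have $q_a\le\max\{q_0,q_W\}\le Cq_w$ for $0\le a\le W$. Thus $D\ge0$ on $[0,W]$, and so $D(A_t)\succeq0$.

Let $N$ be the left side of \eqref{eq:identity}. A stochastic exponential is a nonnegative local martingale, hence a supermartingale. Therefore $\E N\le\E R_\delta=1$. By H\"older's inequality,
\[
e^{-G(w)}=\E[R_1L^w]=\E\big[(R_1L^A)^{1/C}N^{1-1/C}\big]\le\big(\E[R_1L^A]\big)^{1/C}=e^{-G(A)/C}.\qedhere
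\]
\end{proof}

The same proof applies when sampling is stopped at a time $t<1$ and evaluated with $h_t$. For two distinct constant scales it needs only $D(w')\ge0$, and gives
\[
G(w')\le\Lambda(w,w')\,G(w).
\]
So once the gain is positive at one scale, it can decay no faster than order $1/w$ and grow no faster than order $w^2$ as $w\to\infty$.

\subsection{Sharpness and minimax optimality}

Call a data distribution \emph{simple} if $\mu$ and $\nu$ have the same finite support. For such data, $G(0)=0$.

\begin{theorem}\label{thm:sharp}
Let $w,W>0$ and $\varepsilon\in(0,1)$. For every sufficiently small prior $\pi$, there are a simple data distribution with that prior and a time $t_*\in[\delta,1)$ such that the schedule $A_t=W\mathbf 1\{t\ge t_*\}I$ satisfies
\[
G(A)>\big(C(w,W)-\varepsilon\big)G(w).
\]
\end{theorem}

Taking $W=w$ shows that merely removing guidance at high noise can multiply the gain by almost $1+w/2$. A guidance interval can therefore help the classifier metric itself, apart from any effect on diversity.

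One might hope that a better rule, for instance one that weakens guidance when the classifier probability rises unusually fast, would have a better guarantee. No stable rule does.

\begin{theorem}\label{thm:minimax}
Let $w>0$, $W=w^+$ and $\varepsilon\in(0,1)$. There are a dimension $d$ and a number $\pi_0>0$ with the following property. For every stable rule and every $\pi\in(0,\pi_0]$, there are a simple data distribution on $\mathbb R^d$ with prior $\pi$ and a deterministic, piecewise constant schedule $A_t\in\{0,WI\}$ such that
\[
G(A)>\Big(1+\frac w2-\varepsilon\Big)G(\mathrm{rule}).
\]
\end{theorem}

The rule's own budget $\overline W$ may be arbitrarily larger than $W$. The map $w\mapsto w^+$ is a bijection of $(0,\infty)$, so Theorems~\ref{thm:upper} and~\ref{thm:minimax} settle every budget. The largest fraction of $\sup_{A\in\mathcal A_W}G(A)$ that a stable rule can guarantee is exactly
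\[
\frac2{2+w_*},\qquad\text{where}\quad w_*=\frac{W-2+\sqrt{W^2+12W+4}}4,
\]
and the constant scale $w_*$ attains it. This scale lies strictly below the budget, and $w_*/W\to1/2$ as $W\to\infty$. Some values follow.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Budget $W$ & $3/5$ & $4/3$ & $3$ & $20/3$ & $21/2$\\
Minimax scale $w_*$ & $1/2$ & $1$ & $2$ & $4$ & $6$\\
Guaranteed fraction & $4/5$ & $2/3$ & $1/2$ & $1/3$ & $1/4$\\
\bottomrule
\end{tabular}
\end{center}

Both lower bounds use data with many weakly informative coarse features and one strongly informative fine feature. On a chosen set $F$ of coarse configurations, the fine feature is absent. Late guidance makes the reciprocal negligible outside $F$, so the gain is determined by the mass that the sampler places on $F$. A stable rule commits to the coarse features before it can detect $F$. We may therefore choose $F$ after seeing what the rule does.

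\section{Analysis}\label{sec:analysis}

We use the following consequence of the data processing inequality twice. For probability measures $P',P$ and an event $S$,
\begin{equation}\label{eq:entropy}
P'(S)\log\frac1{P(S)}\le\KL(P'\,\|\,P)+\log2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:identity} and formula \eqref{eq:closed}}\label{sec:identity}

The function $Cq_w-q_a$ is a strictly convex quadratic. It is minimized when
\begin{equation}\label{eq:argmin}
v+1=\frac{Cw-a}{C-1},
\end{equation}
and substitution gives \eqref{eq:D}. Next, Lemma~\ref{lem:basic} gives
\[
\log\frac{R_1L^A}{R_\delta}=\int_\delta^1\langle(A_t-I)g_t,\dd B_t\rangle-\frac12\int_\delta^1g_t^\top(I+A_t^2)g_t\,\dd t .
\]
Apply this to both $A$ and $wI$. The left side $N$ of \eqref{eq:identity} then satisfies
\[
\log\frac N{R_\delta}=\int_\delta^1\langle(V_t-I)g_t,\dd B_t\rangle-\frac12\int_\delta^1g_t^\top\Big(I+\frac{Cw^2I-A_t^2}{C-1}\Big)g_t\,\dd t .
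\]
The polynomial identity $(Cw-a)^2-(C-1)(Cw^2-a^2)=C(w-a)^2$ yields
\[
I+\frac{Cw^2I-A_t^2}{C-1}-(V_t-I)^2=2V_t-\frac{C(wI-A_t)^2}{(C-1)^2}=\frac{2D(A_t)}{C-1}.
\]
This proves \eqref{eq:identity}.

For $C>1$, the inequality $C\ge\Lambda(w,a)$ is equivalent to $D(a)\ge0$, that is, to $wC^2-bC+a\ge0$. This quadratic in $C$ is nonpositive at $C=1$. Also $\Lambda(w,a)\ge1$, as one sees by letting $v\to\infty$. Hence $\Lambda(w,a)$ is the larger root, and in particular $\Lambda(w,0)=1+w/2$. For $C=1+w/2$, formula \eqref{eq:D} factors as
\begin{equation}\label{eq:factor}
D(a)=\frac Cw\,a\,(w^+-a),
\end{equation}
which gives the second part of \eqref{eq:closed}. \qed

\subsection{Preliminary analysis of data on a cube}\label{sec:cube}

Let $n$ be large, and put
\[
\eta:=n^{-1/3},\qquad T:=n\eta^2=1/\eta .
\]
Unless stated otherwise, implied constants depend only on $w$ and $W$.

\paragraph{The data.}
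For scales $\sigma_1,\dots,\sigma_n>0$ and $\xi\in\{\pm1\}^n$, let $x(\xi)=(\sigma_1\xi_1,\dots,\sigma_n\xi_n)$. The \emph{cube data} in $\mathbb R^{n+1}$ give the point $(x(\xi),0)$ mass $2^{-n}$ under $\mu$ and mass $2^{-n}\rho(\xi)$ under $\nu$, where
\[
\rho(\xi):=\prod_{i=1}^n(1-\eta\xi_i).
\]
Any prior $\pi\le\min\rho$ is allowed, and $g_t$ does not depend on this choice. Both measures are products, and
\[
R_t=\prod_{i=1}^n(1-\eta M^i_t),\qquad M^i_t:=\tanh\frac{\sigma_i\sqrt t\,Y^{(i)}_t}{1-t}.
\]
The quantity $\E[(M^i_t)^2]$ depends only on $t$ and $\sigma_i$. It tends to $0$ as $\sigma_i\to0$ with $t<1$ fixed, and to $1$ as $t\to1$ with $\sigma_i$ fixed. Starting from $t_0=\delta$, we can therefore choose $\sigma_1,t_1,\sigma_2,t_2,\dots$ in turn, so that $t_0<t_1<\dots<t_n<1$ and
\begin{equation}\label{eq:windows}
\E[(M^i_{t_{i-1}})^2]\le\eta,\qquad\E[(M^i_{t_i})^2]\ge1-\eta .
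\end{equation}
Thus the $i$-th sign is essentially decided during $[t_{i-1},t_i)$.

\paragraph{Deterministic schedules.}
Consider a deterministic scalar schedule with values in $[0,\max\{w,W\}]$ that equals $a_i$ on $[t_{i-1},t_i)$. The coordinates of \eqref{eq:guided} are then independent. We show in Section~\ref{sec:bias} that the output signs satisfy
\begin{equation}\label{eq:bias}
\big|\E^A[\xi_i]-\eta a_i\big|\le K\eta^2,
\end{equation}
where $K$ depends only on $w$ and $W$.

We identify $\mathbf a\in\{0,W\}^n$ with the schedule that equals $a_i$ on $[t_{i-1},t_i)$ and $W$ on $[t_n,1]$. Let $Q_{\mathbf a}$ be its output law on $\{\pm1\}^n$ for the cube data. Let $Q_w$ be the corresponding law for the constant scale $w$. By \eqref{eq:bias}, these laws have full support for large $n$.

For nonempty $S\subseteq\{1,\dots,n\}$, put $v_S(\xi):=(|S|\eta)^{-1}\sum_{i\in S}\xi_i$. Write $v(\xi)$ when $S$ is the full set. If $a_i=a$ for all $i\in S$, Hoeffding's inequality and \eqref{eq:bias} give
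\begin{equation}\label{eq:hoeffding}
Q_{\mathbf a}\big(|v_S-u|\le r\big)\le\exp\Big(-\frac{|S|\eta^2}2\big(|u-a|-r-K\eta\big)_+^2\Big)\qquad(u\in\mathbb R,\ r\ge0).
\end{equation}
Since $|v(\xi)|\le1/\eta$, we also have, uniformly in $\xi$,
\begin{equation}\label{eq:rho}
-\log\rho(\xi)=n\eta\,v(\xi)\operatorname{artanh}\eta-\frac n2\log(1-\eta^2)=T\Big(v(\xi)+\frac12\Big)+O(1).
\end{equation}
These two formulas explain the parabolas \eqref{eq:q}. The term $v+1/2$ measures how small the reciprocal is at a configuration, and $(v-a)^2/2$ measures how rarely the scale $a$ produces such configurations.

\paragraph{Reduction to a finite problem.}
For a law $Q$ on $\{\pm1\}^n$ and a set $F\subseteq\{\pm1\}^n$, define
\[
J(Q,F):=-\log\sum_{\xi\in F}\rho(\xi)Q(\xi).
\]
The following lemma is proved in Section~\ref{sec:reduction}.

\begin{lemma}\label{lem:reduction}
For every large $n$ there is $\pi_0>0$ such that the following holds for all $\pi\in(0,\pi_0]$. Take any stable rule, and let $Q$ be the law of its output signs on the cube data with prior $\pi$. For every nonempty $F\subseteq\{\pm1\}^n$ and every $\mathbf a\in\{0,W\}^n$, there is a simple data distribution on $\mathbb R^{n+1}$ with prior $\pi$ on which
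\[
G(\mathrm{rule})\le J(Q,F)+1,\qquad G(\mathbf a)\ge J(Q_{\mathbf a},F)-1 .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Choose $u\in\mathbb R$ and $a\in\{0,W\}$ with $q_a(u)>(C(w,W)-\varepsilon)q_w(u)$. In this proof, error terms may also depend on $u$. Set
\[
\mathbf a=(a,\dots,a),\qquad F=\{\xi:|v(\xi)-u|\le T^{-1/4}\}.
\]
The schedule $\mathbf a$ has the required form, with $t_*=t_n$ if $a=0$ and $t_*=\delta$ if $a=W$. By \eqref{eq:hoeffding} and \eqref{eq:rho},
\[
J(Q_{\mathbf a},F)\ge Tq_a(u)-o(T).
\]

Let $Q'$ be the law of independent signs with mean $\eta u$. Under $Q'$, the variable $v(\xi)$ has mean $u$ and variance at most $1/T$, so $Q'(F)\ge1-T^{-1/2}$. The divergence between two signs with means $m,m'=O(\eta)$ is $(m-m')^2/2+O(\eta^4)$. Hence \eqref{eq:bias} gives
\[
\KL(Q'\,\|\,Q_w)=\frac T2(u-w)^2+O(1).
\]
By \eqref{eq:entropy}, $-\log Q_w(F)\le T(u-w)^2/2+o(T)$. Together with \eqref{eq:rho}, this shows that
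\[
J(Q_w,F)\le Tq_w(u)+o(T).
\]
The constant rule is stable by Lemma~\ref{lem:stable}. Taking $n$ large and applying Lemma~\ref{lem:reduction} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{sec:minimax}

Let $C=1+w/2$ and $W=w^+$. By \eqref{eq:factor}, $D(0)=D(W)=0$. The corresponding minimizers \eqref{eq:argmin} are
\[
v_+:=w+1,\qquad v_-:=\frac{w^2}{2+w}-1<v_+,
\]
and therefore
\begin{equation}\label{eq:touch}
q_0(v_+)=Cq_w(v_+),\qquad q_W(v_-)=Cq_w(v_-).
\end{equation}

We claim that for \emph{every} law $Q$ on $\{\pm1\}^n$ there are a nonempty set $F$, a vector $\mathbf a\in\{0,W\}^n$ and a number $z\ge w/2$ such that
\begin{equation}\label{eq:claim}
J(Q,F)\le Tz+O(\log n),\qquad J(Q_{\mathbf a},F)\ge\big(C-O(\eta)\big)Tz-O(1),
\end{equation}
with constants that depend only on $w$. Since $\log n=o(T)$, we can then fix $n$, depending only on $w$ and $\varepsilon$, so that
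\[
J(Q_{\mathbf a},F)-1>(C-\varepsilon)\big(J(Q,F)+1\big).
\]
The theorem follows from Lemma~\ref{lem:reduction}, with $d=n+1$.

To prove the claim, note that $v(\xi)$ takes $n+1$ values. So some layer $H=\{\xi:v(\xi)=u\}$ has $Q(H)\ge1/(n+1)$. By \eqref{eq:rho},
\begin{equation}\label{eq:layer-upper}
J(Q,H)\le T\Big(u+\frac12\Big)+O(\log n).
\end{equation}
For $s\ge0$ we have $(s-K\eta)_+^2\ge(1-K\eta)s^2-K\eta$. Also $(u-a)^2\le4q_a(u)+2$. Hence, for $\mathbf a=(a,\dots,a)$, the estimates \eqref{eq:hoeffding} and \eqref{eq:rho} give
\begin{equation}\label{eq:layer-lower}
J(Q_{\mathbf a},H)\ge(1-2K\eta)\,Tq_a(u)-O(1),
\end{equation}
uniformly in $u$. We distinguish three cases.

\paragraph{Case 1: $u\ge v_+-\eta$.}
Take $F=H$, $\mathbf a=(0,\dots,0)$ and $z=u+1$. Then $q_0(u)=z^2/2\ge(C-\eta/2)z$. So \eqref{eq:layer-upper} and \eqref{eq:layer-lower} give \eqref{eq:claim}.

\paragraph{Case 2: $u\le v_-+\eta$.}
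Take $F=H$, $\mathbf a=(W,\dots,W)$ and $z=q_W(u)/C$. The function $q_W$ decreases on $(-\infty,W-1]$, and $W-1=v_-+w$. For large $n$, \eqref{eq:touch} therefore gives
\[
z\ge\frac{q_W(v_-+\eta)}C\ge q_w(v_-)-O(\eta)\ge\max\Big\{w,\,u+\frac12\Big\}-O(\eta).
\]
Again \eqref{eq:layer-upper} and \eqref{eq:layer-lower} give \eqref{eq:claim}.

\paragraph{Case 3: $v_-+\eta<u<v_+-\eta$.}
Here we split the coordinates into a block where the signs look too weakly guided and a block where they look too strongly guided. Write $u=fv_-+(1-f)v_+$. Let $U$ be a random variable equal to $v_-$ with probability $f$ and to $v_+$ otherwise. Set
\[
z:=\E\,q_w(U)\ge w,\qquad k:=\lfloor fn\rfloor .
\]
Both $k$ and $n-k$ are at least a positive constant times $\eta n$.

Choose $u_1$ within $2/(k\eta)$ of $v_-$ so that $k\eta u_1$ is an integer with the parity of $k$. Define $u_2$ by $ku_1+(n-k)u_2=nu$. Then $(n-k)\eta u_2$ is an integer with the parity of $n-k$, and
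\[
(n-k)(u_2-v_+)=(fn-k)(v_--v_+)+k(v_--u_1)=O(1/\eta).
\]
Hence $u_1=v_-+O(\eta)$ and $u_2=v_++O(\eta)$. For each set $S$ of size $k$, the set
\[
F_S:=\{\xi:v_S(\xi)=u_1,\ v_{S^{\mathsf c}}(\xi)=u_2\}
\]
is a subset of $H$, and it is nonempty when $n$ is large.

By Stirling's formula, the number of sign vectors of length $\ell$ with a given attainable mean $m$ is
\[
2^\ell\exp\big(-\ell m^2/2+O(\ell m^4+\log(\ell+1))\big).
\]
Consequently,
\[
\log\frac{|H|}{|F_S|}=\frac{\eta^2}2\big(ku_1^2+(n-k)u_2^2-nu^2\big)+O(\log n)=\frac T2\operatorname{Var}(U)+O(\log n).
\]
Now draw $S$ uniformly among sets of size $k$. Permutations of the coordinates act transitively on $H$, so each $\xi\in H$ belongs to $F_S$ with the same probability $|F_S|/|H|$. Some $S$ therefore satisfies $Q(F_S)\ge Q(H)|F_S|/|H|$. For $F=F_S$, \eqref{eq:rho} gives
\[
J(Q,F)\le T\Big(u+\frac12+\frac12\operatorname{Var}(U)\Big)+O(\log n)\le Tz+O(\log n),
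\]
where the last step uses $\E U=u$ and $\operatorname{Var}(U)\le\E(U-w)^2$.

Finally, take $a_i=W$ for $i\in S$ and $a_i=0$ otherwise. The two blocks are independent under $Q_{\mathbf a}$. Applying \eqref{eq:hoeffding} to each block, and then \eqref{eq:rho} and \eqref{eq:touch}, we obtain
\begin{align*}
J(Q_{\mathbf a},F)&\ge T\Big(u+\frac12+\frac f2(v_--W)^2+\frac{1-f}2\,v_+^2\Big)-O(1)\\
&=T\big(fq_W(v_-)+(1-f)q_0(v_+)\big)-O(1)=CTz-O(1).
\end{align*}
This proves \eqref{eq:claim}. \qed

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{sec:reduction}

\paragraph{Adding the fine feature.}
Let $\rho_-=\min\rho$ and $\rho_+=\max\rho$. Choose $\zeta\in(0,1/2)$ so small that
\begin{equation}\label{eq:zeta}
2\zeta\rho_++\rho_+^{1+2W}\Big(\frac{2\zeta}{\rho_-}\Big)^{2W}\le\frac12\min_{\mathbf a,\,\xi}\rho(\xi)Q_{\mathbf a}(\xi),
\end{equation}
and put $\pi_0=\zeta\rho_-$. These choices do not depend on the rule, on $F$ or on $\mathbf a$.

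For $\sigma\in(0,1]$, modify the cube data as follows. Leave the atoms with $\xi\in F$ unchanged. For $\xi\notin F$, move a fraction $\zeta$ of the $\mu$-mass and a fraction $1-\zeta$ of the $\nu$-mass from $(x(\xi),0)$ to $(x(\xi),\sigma)$. The resulting measures $\mu^\sigma$ and $\nu^\sigma$ have the same finite support, on which
\begin{equation}\label{eq:three}
R_1=\frac{\dd\nu^\sigma}{\dd\mu^\sigma}=
\begin{cases}
\rho(\xi)&\text{at }(x(\xi),0),\ \xi\in F,\\
\rho(\xi)\,\zeta/(1-\zeta)&\text{at }(x(\xi),0),\ \xi\notin F,\\
\rho(\xi)\,(1-\zeta)/\zeta&\text{at }(x(\xi),\sigma),\ \xi\notin F.
\end{cases}
\end{equation}
All three values are at least $\pi_0$. So $(\mu^\sigma,\nu^\sigma,\pi)$ is a simple data distribution. As $\sigma\to0$, it converges to the cube data, which we label $\sigma=0$. By Lemma~\ref{lem:basic}, every guided output lies in the support of $\mu^\sigma$ almost surely.

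\paragraph{Analysis of the rule.}
Let $Q^\sigma$ be the law of the rule's output signs on the modified data. We show that $Q^\sigma\to Q$.

Let $\xi(t)$ be the signs of the first $n$ coordinates of $Y_t$. Without guidance, the law of these coordinates does not depend on $\sigma$. Hence $\epsilon_t:=\PP(\xi(t)\ne\xi(1))$ does not depend on $\sigma$, and it tends to $0$ as $t\to1$. By \eqref{eq:energy} and \eqref{eq:entropy}, the probability of the same event under the rule is at most
\[
\frac{\overline W^2\log(1/\pi)+\log2}{\log(1/\epsilon_t)}
\]
for all $\sigma\in[0,1]$. For fixed $t<1$, stability shows that the guided law of $\xi(t)$ converges as $\sigma\to0$, because the limiting law of $Y_t$ has a density. Letting first $\sigma\to0$ and then $t\to1$ gives $Q^\sigma\to Q$.

Keeping only the first line of \eqref{eq:three}, we conclude that
\[
\liminf_{\sigma\to0}e^{-G(\mathrm{rule})}\ge e^{-J(Q,F)}.
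\]

\paragraph{Analysis of the competing schedule.}
The fixed schedule $\mathbf a$ is itself a stable rule. By the previous step, the contribution of the first line of \eqref{eq:three} to $\E^{\mathbf a}R_1$ tends to $e^{-J(Q_{\mathbf a},F)}$. The second line contributes at most $2\zeta\rho_+$. On the third line $R_1\ge\rho_-/(2\zeta)$, so its contribution is at most
\[
\Big(\frac{2\zeta}{\rho_-}\Big)^{2W}\E^{\mathbf a}\big[R_1^{1+2W}\big].
\]

On $[t_n,1]$ the schedule equals $W$, and so
\[
\dd\log R_t=-\langle g_t,\dd B^{\mathbf a}_t\rangle-\frac{1+2W}2\|g_t\|^2\dd t .
\]
Thus $R^{1+2W}$ is a nonnegative local martingale on this interval, and $\E^{\mathbf a}[R_1^{1+2W}]\le\E^{\mathbf a}[R_{t_n}^{1+2W}]$.

At time $t_n$, the Gaussian kernel of the atom $(x,\sigma)$ is $e^\lambda$ times that of $(x,0)$, where
\[
\lambda=\frac{\sigma\sqrt{t_n}\,Y^{(n+1)}_{t_n}-t_n\sigma^2/2}{1-t_n}.
\]
Comparing both densities with those of the cube data gives $R_{t_n}\le\rho_+e^{|\lambda|}$. On $[\delta,t_n]$, the drift of $Y$ is a fixed linear function plus a term that is bounded uniformly in $\sigma$; see \eqref{eq:drift}. Hence $Y_{t_n}$ is a Gaussian vector with a fixed law plus a uniformly bounded vector. It follows that
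\[
\limsup_{\sigma\to0}\E^{\mathbf a}\big[R_{t_n}^{1+2W}\big]\le\rho_+^{1+2W}.
\]
Adding the three contributions and using \eqref{eq:zeta},
\[
\limsup_{\sigma\to0}e^{-G(\mathbf a)}\le\frac32\,e^{-J(Q_{\mathbf a},F)}.
\]
Both assertions of the lemma therefore hold for all small $\sigma>0$. \qed

\subsection{Proof of Claim~\eqref{eq:bias}}\label{sec:bias}

By independence, it suffices to treat coordinate $i$ as a one-dimensional problem. Write $M=M^i$ and let $a(t)$ be the schedule. Then $R=1-\eta M$ and $M_1=\xi_i$. Put $\gamma_t=R_tg_t/\eta$. Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:M}
\dd M_t=\gamma_t\,\dd B^A_t+\frac{\eta\,a(t)\gamma_t^2}{1-\eta M_t}\,\dd t .
\end{equation}
Let $\Gamma(s,s')=\E^A\int_s^{s'}\gamma_t^2\dd t$. This is finite by \eqref{eq:energy}, so the stochastic integrals below have mean zero. Since $|M|\le1$, It\^o's formula for $M^2$ gives
\begin{equation}\label{eq:M2}
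\E^A[M_{s'}^2-M_s^2]=\big(1+O(\eta)\big)\Gamma(s,s').
\end{equation}
In particular, $\Gamma(\delta,1)\le1+O(\eta)$. Therefore
\[
\KL(\PP^A\,\|\,\PP)=\frac12\E^A\int_\delta^1\frac{a(t)^2\eta^2\gamma_t^2}{R_t^2}\,\dd t=O(\eta^2).
\]
By Pinsker's inequality, \eqref{eq:windows} holds under $\PP^A$ up to an error $O(\eta)$. Then \eqref{eq:M2} shows that $\Gamma(t_{i-1},t_i)=1+O(\eta)$, and hence that $\Gamma(\delta,t_{i-1})+\Gamma(t_i,1)=O(\eta)$. By symmetry, $\E^AM_\delta=0$. Taking expectations in \eqref{eq:M} now gives $\E^A\xi_i=\eta a_i+O(\eta^2)$, with a constant that depends only on $\max\{w,W\}$. \qed

\section{Discussion}\label{sec:discussion}

For the expected reciprocal of the classifier probability, adaptivity is worth at most the factor $C(w,W)$ in gain. A single switching time realizes this factor in the worst case, and no stable rule has a better guarantee than a suitably chosen constant. Theorem~\ref{thm:minimax} also indicates where a uniform improvement would have to come from. A method would need to use low-noise information while still at high noise, as happens when a schedule is tuned on finished samples.

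The results have limits. They concern one classifier-based metric and say nothing about diversity or FID, which motivate many adaptive schedules. The lower bounds use rare classes and a dimension that grows as $\varepsilon\to0$, so we have not determined the gap for a fixed prior or a fixed dimension. They also do not prevent a stable rule from outperforming constant guidance on particular data. Finally, the upper bound relies on the noise in the sampler, and we do not know whether it has an analogue for deterministic sampling.

\appendix

\section{Discrete time and inexact scores}

Theorem~\ref{thm:upper} has an exact counterpart for any number of steps and arbitrary learned scores $s_k(\cdot\mid c)$ and $s_k(\cdot)$, provided that the classifier is allowed to see the trajectory. Consider the conditional chain
\[
Y_{k-1}=\frac{Y_k+\beta_ks_k(Y_k\mid c)}{\sqrt{1-\beta_k}}+\sqrt{\beta_k}\,Z_k,
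\]
with a standard Gaussian initial state and independent standard Gaussian $Z_k$. Put
\[
g_k=\sqrt{\frac{\beta_k}{1-\beta_k}}\,\big(s_k(Y_k\mid c)-s_k(Y_k)\big).
\]
Guidance with a matrix $0\preceq A_k\preceq WI$, chosen from the past, shifts $Z_k$ by $A_kg_k$. The unconditional chain shifts $Z_k$ by $-g_k$. Their trajectory likelihood ratios with respect to the conditional chain are
\[
\widehat L^A=\exp\sum_k\Big(\langle A_kg_k,Z_k\rangle-\frac12\|A_kg_k\|^2\Big),\qquad
\widehat R=\exp\sum_k\Big(-\langle g_k,Z_k\rangle-\frac12\|g_k\|^2\Big).
\]
Identity \eqref{eq:identity} is algebraic, so it holds with sums in place of integrals and with $R_\delta=1$. The discrete exponentials have mean one. The proof of Theorem~\ref{thm:upper} therefore gives
\[
\E^w\widehat R\le\big(\E^A\widehat R\big)^{1/C(w,W)}.
\]
Here $\widehat R$ is the discrete analogue of $R_1/R_\delta$. In general it is not a function of the final sample, and we make no claim about the endpoint classifier in this setting.

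\section{Proofs of the background lemmas}\label{app:basic}

\paragraph{Proof of Lemma~\ref{lem:basic}.}
We have $\E R_\delta=\int\nu_\delta=1$. Both $\mu_t$ and $\nu_t$ solve $\partial_tp=-\frac1{2t}(\nabla\cdot(yp)+\Delta p)$. Their ratio $r=\nu_t/\mu_t$ therefore solves
\[
\partial_tr+\frac1t\Big\langle\frac y2+\nabla\log\mu_t,\nabla r\Big\rangle+\frac1{2t}\Delta r=0 .
\]
It\^o's formula gives $\dd R_t=-R_t\langle g_t,\dd B_t\rangle$ on $[\delta,1)$.

Under the joint law of the label and the forward process, $h_t(X_{1-t})$ is the conditional probability of $c$ given $(X_s)_{1-t\le s\le1-\delta}$. By martingale convergence and path continuity, it tends to $h_1(X_0)$ as $t\to1$. This convergence also holds almost surely given $c$, and then the limit is positive. So $R_t\to R_1\in[\pi,\infty)$ under $\PP$. A stochastic exponential tends to zero on the event that the quadratic variation in its exponent diverges. Hence $\int_\delta^1\|g_t\|^2\dd t<\infty$, and the formula for $R_t$ extends to $t=1$.

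Let $\tau_k$ be the first time at which $\int_\delta^t\|g_s\|^2\dd s$ reaches $k$, with $\tau_k=1$ if there is none. By Novikov's criterion, $\PP_k=\mathcal E_{\tau_k}(Ag)\PP$ is a probability measure. Under $\PP_k$ and up to time $\tau_k$, the process $\log h_t(Y_t)$ has a square-integrable martingale part and drift
\[
\frac12\|g_t\|^2+g_t^\top A_tg_t\ge\frac12\|g_t\|^2 .
\]
Since $h_t\le1$, Jensen's inequality gives
\[
\frac12\,\E_k\int_\delta^{\tau_k}\|g_t\|^2\dd t\le\E\log\frac1{h_\delta(Y_\delta)}\le\log\frac1\pi .
\]
Thus $\PP_k(\tau_k<1)\le2\log(1/\pi)/k$, and $\E L^A\ge\PP_k(\tau_k=1)\to1$. So $\E L^A=1$, and Girsanov's theorem gives \eqref{eq:guided}. The measures $\PP^A$ and $\PP_k$ agree up to $\tau_k$, so monotone convergence proves the first bound in \eqref{eq:energy}. The second follows from $\KL(\PP^A\,\|\,\PP)=\frac12\E^A\int_\delta^1\|A_tg_t\|^2\dd t$. \qed

\paragraph{Proof of Lemma~\ref{lem:stable}.}
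Fix $t<1$ and a convergent sequence of data distributions, indexed by $k$. For $(s,y)$ in a compact subset of $[\delta,t]\times\mathbb R^d$, the Gaussian kernels and their gradients are uniformly bounded and equicontinuous functions of the data point. So the noisy densities, scores and classifier probabilities converge locally uniformly. The second assertion therefore follows from the first.

Tweedie's formula reads
\[
\nabla\log\mu_s(y)=\frac{-y+\sqrt s\,\E[X_0\mid X_{1-s}=y,\,c]}{1-s},
\]
and likewise for $\nu_s$. On $[\delta,t]$, the drift in \eqref{eq:guided} for the $k$-th distribution thus has the form
\begin{equation}\label{eq:drift}
\Big(\frac12-\frac1{1-s}\Big)\frac{Y_s}s+b^k_s,
\end{equation}
where $b^k$ is bounded uniformly in $k$, $s$ and the trajectory. By hypothesis, $b^k$ converges pointwise to the corresponding term $b$ for the limit. Girsanov's theorem and Pinsker's inequality bound the total variation distance between the two guided laws on $[\delta,t]$ by
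\[
\mathsf{TV}(\mu^k_\delta,\mu_\delta)+\frac12\Big(\E^A\int_\delta^ts\,\|b^k_s-b_s\|^2\dd s\Big)^{1/2},
\]
where the expectation is under the limiting guided law. The first term tends to zero by Scheff\'e's lemma, and the second by dominated convergence. \qed

\end{document}
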